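# HOW MANY DEGREES OF FREEDOM DOES A SMOOTH TRANSITION REGRESSION TREE HAVE?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A Smooth Transition Regression Tree (STR-Tree) with $K$ leaves has $3K-2$ parameters. This paper asks how many of them a sample of size $T$ can use when the leaf constants are bounded and all slopes are at most $\Gamma$. We assume Gaussian errors, a fixed number $m$ of regressors with density bounded below on the unit cube, $\Gamma$ fixed or diverging, $K\ge(\Gamma\log T)^{m+2}$, and $\Gamma\log K=T^{o(1)}$. The answer is of order $\Gamma^m[\log T\,\log(KT)]^{m/2}$. This number governs both the likelihood ratio statistic for a constant model and the minimax risk, and unpruned least squares attains the minimax rate. We find the exact constant when $\Gamma\to\infty$ and when $\log K/\log T$ tends to zero or infinity. Otherwise we determine it within an explicit factor. The main tool is a sharp inequality for the tree at complex values of the regressors. It also shows that, for fixed $\Gamma$, the best integrated squared error in approximating a given nonconstant tree with sharp splits is of exact order $(\log K)^{-1/2}$.

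KEYWORDS. Regression trees, smooth transition, degrees of freedom, likelihood ratio, minimax risk.

## 1. INTRODUCTION

THE COMPLEXITY OF A REGRESSION TREE is usually measured by its number of leaves. This is natural for the CART model of Breiman, Friedman, Olshen, and Stone (1984), where each leaf contributes a free local mean. The STR-Tree of da Rosa, Veiga, and Medeiros (2008) replaces sharp splits by logistic ones. Its authors assume a compact parameter space for inference, and they argue that the model retains the approximation power of CART because the slopes can tend to infinity. They also note that likelihood ratios for additional splits do not have their usual distribution. This raises a question. If the same bounds on the slopes and leaf constants are kept while the tree grows, how much richer does the model become?

The answer is not obvious. A deep tree can sharpen a smooth split by repeating it, and every further split brings three parameters. We show that the effective number of parameters nevertheless grows only like a power of $\log K$, and that over a long range it does not grow at all to first order. Under the assumptions of Section 3.2, with $\Gamma$ fixed and $(\Gamma\log T)^{m+2}\le K\le T^{o(1)}$, it is asymptotic to

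$$
\frac1{m!}\left[\frac{\mathcal K(\tanh(\Gamma/2))}{\pi\,\mathcal K(\operatorname{sech}(\Gamma/2))}\,\log T\right]^m, \tag{1}
$$

where $\mathcal K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$. The number of leaves does not appear in (1).

Bounded slopes are used in practice. Fonseca, Medeiros, Vasconcelos, and Veiga (2018) draw them from a fixed interval and report noisier fits when they are large. The approximation theory of Linero and Yang (2018), in contrast, lets the slopes diverge and uses many shallow trees. With unbounded weights, Fukumizu (2003) shows that likelihood ratios for overparameterized neural networks can diverge.

The closest statistical result we know is that of Li, Zhang, and Bing (2026). For binary regression on mixtures of single logistic functions with bounded, possibly oblique, coefficients, they use Chebyshev approximation to obtain an error bound of order $(\log T)^{m+1}/T$. We treat products of arbitrarily many logistic functions along the paths of a tree, for which a uniform analytic bound must first be found. We also obtain matching lower bounds and, in three regimes, exact constants. Kumar (2026) computes Fourier transforms of products of logistic functions in distinct orthogonal directions, which excludes repeated splits on a variable.

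Several ingredients have precedents. The scale $\sqrt{\log K}$ appears in the bound of O'Donnell and Servedio (2007) on the first-order Fourier coefficients of a Boolean decision tree. Holtz, Nazarov, and Peres (2011) study approximation by trees of coin tosses. Widths of analytic classes are classically described by capacities; see Bandtlow and Nivoche (2022). Exact risks for such classes are studied by Golubev, Levit, and Tsybakov (1996). The conformal map below is used for quadrature by Hale and Trefethen (2008), and our use of Carathéodory's theorem follows the moment matching of Ghosal and van der Vaart (2001). Our contribution is the sharp analytic bound for trees, the construction of trees that attain it frequency by frequency, and the consequences of the two.

Section 2 defines the model and states the basic inequality. Section 3 gives the statistical results, and Section 4 treats sharp splits. Section 5 concludes. All proofs are in the appendix.

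## 2. STR-TREES WITH BOUNDED SLOPES

**2.1. Mathematical Formulation.** Let $\mathbb X=[0,1]^m$ and $G(u)=1/(1+e^{-u})$. Each parent node $j$ of a binary tree carries a *gate* $G_j(\mathbf x)=G(\gamma_j(x_{s_j}-c_j))$, and its two branches have weights $G_j$ and $1-G_j$. Let $B_k(\mathbf x)$ be the product of the weights on the path to leaf $k$. The tree computes

$$
H(\mathbf x)=\sum_k\beta_kB_k(\mathbf x).
$$

Equivalently, $H(\mathbf x)$ is the expected leaf constant reached by tossing, at each node $j$, a coin with success probability $G_j(\mathbf x)$.

Let $\mathcal H_K$ be the set of these functions over all architectures with at most $K$ leaves, subject to

$$
0<\gamma_j\le\Gamma,\qquad c_j\in\mathbb R,\qquad |\beta_k|\le1 .
$$

Any other fixed bound on the leaf constants reduces to this one by rescaling. We write $d=\log_2K$. The depth is unrestricted and may be as large as $K-1$.

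**2.2. The Basic Inequality.**

THEOREM 1. *Let $0<\eta\le\pi/2$ and define $r\in(1,2]$ by $2^{1/r}=2\cos(\eta/2)$. For every tree in $\mathcal H_K$ and every $\mathbf z\in\mathbb C^m$ with $\max_s|\operatorname{Im}z_s|\le\eta/\Gamma$,*

$$
\sum_k|B_k(\mathbf z)|^r\le1,\qquad |H(\mathbf z)|\le\sum_k|B_k(\mathbf z)|\le\sec^d(\eta/2). \tag{2}
$$

*If $d$ is an integer and $|\operatorname{Im}z_1|=\eta/\Gamma$, both sums attain their bounds for some tree. If instead $|\operatorname{Im}z_1|=\eta/\Gamma$ with $\pi/2<\eta<\pi$, some $H\in\mathcal H_K$ has $|H(\mathbf z)|=(\sin\eta)^{-(K-1)}$.*

Each gate is analytic up to distance $\pi/\Gamma$ from the real axis, but the critical distance for trees is half of that. Up to $\pi/(2\Gamma)$ every tree is bounded by $\sqrt K$. Beyond it, a tree can be exponentially large in $K$.

## 3. DEGREES OF FREEDOM

**3.1. Reduction to a Linear Model.** We use the following classical facts. For $\tau>0$ put

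$$
\mu(\tau)=\frac\pi2\,\frac{\mathcal K(\operatorname{sech}(\pi/(4\tau)))}{\mathcal K(\tanh(\pi/(4\tau)))} .
$$

There is a conformal map $\varphi_\tau$ of the strip $|\operatorname{Im}z|<\tau$ onto the interior of the ellipse with foci $\pm1$ and sum of semi-axes $e^{\mu(\tau)}$. It is real on the real line and takes $[0,1]$ onto $[-1,1]$. It is the composition of $z\mapsto\tanh(\pi(z-\frac12)/(4\tau))$ with Schwarz's map from the disc to the ellipse; see Nehari (1952, Chapter VI).

The function $\mu$ is continuous and increasing, and

$$
\frac1{\pi\tau}\le\frac1{\mu(\tau)}\le\frac1{\pi\tau}+\frac{4\log2}{\pi^2}. \tag{3}
$$

This is the case $k=\operatorname{sech}(\pi/(4\tau))$ of the bounds

$$
\log\frac{1+k'}k\le\frac{\pi\mathcal K(k')}{2\mathcal K(k)}\le\log\frac{2(1+k')}k,\qquad k'=\sqrt{1-k^2};
$$

see Lehto and Virtanen (1973, Chapter II).

Let $V(\tau,n)$ be the space of real polynomials of total degree at most $n$ in $\varphi_\tau(x_1),\dots,\varphi_\tau(x_m)$. Its dimension is $\binom{n+m}m$.

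THEOREM 2. *Let $0<\eta\le\pi/2$, $\tau=\eta/\Gamma$, and $\mu=\mu(\tau)$. The uniform distance on $\mathbb X$ from any $H\in\mathcal H_K$ to $V(\tau,n)$ is at most*

$$
[2(n+1)(1+1/\mu)]^m\sec^d(\eta/2)\,e^{-\mu n}.
$$

The exponential part of this bound equals $T^{-1/2}$ at the degree

$$
\nu=\min_{0<\eta\le\pi/2}\frac{\frac12\log T+d\log\sec(\eta/2)}{\mu(\eta/\Gamma)} .
$$

We therefore define

$$
D=\nu^m/m!. \tag{4}
$$

**3.2. Main Assumptions.** We observe $y_t=H(\mathbf x_t)+\varepsilon_t$, $t=1,\dots,T$. The dimension $m$ and the distributions below do not depend on $T$.

ASSUMPTION 1. *The vectors $\mathbf x_t$ are IID, with a density on $\mathbb X$ that is bounded away from zero.*

ASSUMPTION 2. *The errors are IID $N(0,\sigma^2)$, $\sigma>0$, and independent of the regressors.*

ASSUMPTION 3. *The bound $\Gamma=\Gamma_T$ is constant or tends to infinity. The size $K=K_T$ satisfies $K\ge(\Gamma\log T)^{m+2}$ and $\Gamma\log K=T^{o(1)}$.*

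Assumption 3 allows far more leaves than observations.

PROPOSITION 1. *Under Assumption 3, $D\asymp\Gamma^m[\log T\,\log(KT)]^{m/2}$. If $\log K/\log T\to0$, then $D$ is asymptotic to (1). If $\log K/\log T\to\infty$, then*

$$
D\sim\frac1{m!}\left[\frac{\Gamma}{2\pi}\sqrt{\log T\,\log_2K}\right]^m .
$$

Set $\kappa=1$ if $\Gamma\to\infty$, or if $\log K/\log T$ tends to $0$ or to $\infty$. In the remaining case $\Gamma$ is constant, and we set $\kappa=(1+\Gamma^{-1}\log4)^{-m}$.

**3.3. The Likelihood Ratio.** Let $SSR_0=\sum_t(y_t-\bar y)^2$, and let $SSR_K$ be the infimum of the sum of squared residuals over $\mathcal H_K$. The likelihood ratio statistic for a constant model against all trees with at most $K$ leaves is $LR=T\log(SSR_0/SSR_K)$.

THEOREM 3. *Under Assumptions 1–3, if $H$ is a fixed constant $\beta_0\in(-1,1)$, then*

$$
\kappa-o_p(1)\le LR/D\le1+o_p(1).
$$

Thus, when $\kappa=1$, searching over all architectures, splitting variables and parameters fits as much noise as a linear regression on $D$ variables. For fixed $\Gamma$, trees with $(\log T)^{m+3}$ leaves and trees with $\exp(\sqrt{\log T})$ leaves fit asymptotically the same amount. Trees with $T^{100}$ leaves fit at most a constant multiple of it.

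**3.4. Estimation.** Let $\|f\|^2=Ef(\mathbf x_1)^2$, and let

$$
R_T=\inf_{\widehat H}\sup_{H\in\mathcal H_K}E\|\widehat H-H\|^2
$$

be the minimax risk over all estimators. Since the locations are unrestricted, $SSR_K$ need not be attained. By a nonlinear least squares estimator (NLSE) we mean any estimator in $\mathcal H_K$ whose sum of squared residuals is at most $SSR_K+1$.

THEOREM 4. *Under Assumptions 1–3,*

$$
(\kappa-o(1))\frac{\sigma^2D}T\le R_T\le(1+o(1))\frac{\sigma^2D}T .
$$

*Every NLSE has risk at most $(4+o(1))\sigma^2D/T$, uniformly over $\mathcal H_K$.*

No identification condition, penalty or pruning is needed.

REMARK 1. *The upper bounds in Theorems 3 and 4 use only the boundedness of the functions and the approximation in Theorem 2. Both pass to convex combinations. Hence the same upper bounds hold for weighted averages of arbitrarily many trees from $\mathcal H_K$. When $\kappa=1$, such a forest has asymptotically the same degrees of freedom as one tree.*

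## 4. APPROXIMATING SHARP SPLITS

The small number of degrees of freedom has a cost in approximation. Let $f:\mathbb X\to[-1,1]$ be computed by a fixed tree with sharp splits, and put

$$
A_K(f)=\inf_{H\in\mathcal H_K}\int_{\mathbb X}(f-H)^2d\mathbf x .
$$

THEOREM 5. *Fix $\Gamma$ and let $K\to\infty$. If $f$ is not almost everywhere constant, then $A_K(f)\asymp(\log K)^{-1/2}$. If in addition $f$ takes only the values $\pm1$, then*

$$
A_K(f)\sim\frac{8(\sqrt2-1)}{\sqrt\pi}\cdot\frac{\operatorname{Per}(f)}{\Gamma\sqrt{\log_2K}},
$$

*where $\operatorname{Per}(f)$ is the $(m-1)$-dimensional volume of the interface between the two values inside $\mathbb X$, or the number of jumps if $m=1$.*

With a fixed slope bound, imitating one sharp split to squared error $\epsilon$ therefore takes $\exp(\Theta(\epsilon^{-2}))$ leaves. In the second formula, halving the slope bound has to be compensated by raising the number of leaves to the fourth power.

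## 5. CONCLUSIONS

Under common bounds on the slopes and leaf constants, the number of leaves greatly overstates the complexity of a large STR-Tree. Under Assumptions 1–3 the relevant quantity is $D$ in (4), which is of order $\Gamma^m$ in the slope bound and only polylogarithmic in $K$.

The order of the likelihood ratio and of the minimax risk is determined throughout that range. Their exact constant remains open when $\Gamma$ is fixed and $\log K\asymp\log T$, where our bounds differ by the factor $(1+\Gamma^{-1}\log4)^m$. The statistical results are asymptotic and concern global least squares. For a greedy growing procedure that stays in $\mathcal H_K$, the upper bound of Theorem 3 still applies.

## APPENDIX A. PROOFS

Throughout, $L=\frac12\log T$. Distances between functions are uniform distances on $\mathbb X$ unless stated otherwise. In A.3–A.6, $T$ is sufficiently large.

### Appendix A.1. Proof of Theorem 1.

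We first verify an elementary inequality, for which no novelty is claimed. For $p,q>0$ and $1\le r\le2$,

$$
(p^r+q^r)^{2/r}\le p^2+q^2+(2^{2/r}-2)pq. \tag{A.1}
$$

By homogeneity and symmetry, take $p=e^u$ and $q=e^{-u}$ with $u\ge0$. The two sides agree at $u=0$. The derivative of the left side is

$$
4\sinh(ru)^{2-2/r}\sinh(2ru)^{2/r-1}.
$$

By concavity of $\log\sinh$, this is at most $4\sinh2u$, the derivative of the right side. This proves (A.1).

Now let $p=G(u)$ and $q=1-p$, with $u$ real. Then

$$
G(u+iv)=\frac{pe^{iv}}{q+pe^{iv}},\qquad 1-G(u+iv)=\frac q{q+pe^{iv}},\qquad |q+pe^{iv}|^2=1-4pq\sin^2\frac v2. \tag{A.2}
$$

For $|v|\le\eta$, the last quantity is at least $p^2+q^2+2pq\cos\eta$, and $2\cos\eta=2^{2/r}-2$. Hence (A.1) gives $|G|^r+|1-G|^r\le1$ at $u+iv$. Splitting a leaf therefore cannot increase $\sum_k|B_k|^r$, which proves the first bound in (2). Hölder's inequality gives $\sum_k|B_k|\le K^{1-1/r}=\sec^d(\eta/2)$.

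For equality, take the complete tree of depth $d$ with every gate equal to $G(\Gamma(x_1-\operatorname{Re}z_1))$. Each branch weight has modulus $1/(2\cos(\eta/2))$ at $\mathbf z$.

Finally, if $\pi/2<\eta<\pi$ and $e^{-u}=-\cos\eta$, then $|G(u\pm i\eta)|=1/\sin\eta$. A chain of $K-1$ identical gates computes $G^{K-1}$, which gives the last claim.

Q.E.D.

### Appendix A.2. Proof of Theorem 2.

In the variables $\zeta_s=\varphi_\tau(z_s)$, the function $H$ is analytic on a product of ellipses and bounded there by $\sec^d(\eta/2)$. Substitute $\zeta_s=(w_s+w_s^{-1})/2$ and apply Cauchy's estimate to the Laurent series. The Chebyshev coefficient of $H$ with multi-index $\mathbf k$ is real and has modulus at most $2^m\sec^d(\eta/2)e^{-\mu|\mathbf k|_1}$.

Every multi-index with $|\mathbf k|_1\ge n$ is the sum of one of degree $n$ and an arbitrary one. Therefore

$$
\sum_{|\mathbf k|_1\ge n}e^{-\mu|\mathbf k|_1}\le(n+1)^me^{-\mu n}(1-e^{-\mu})^{-m}.
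$$

Since $(1-e^{-\mu})^{-1}\le1+1/\mu$, truncating the series proves the result.

Q.E.D.

### Appendix A.3. Proof of Proposition 1.

Define

$$
\Omega=\Gamma\min_{0<\eta\le\pi/2}\frac{L+d\log\sec(\eta/2)}\eta,
$$

and let $\eta_*$ be a minimizer. By (3),

$$
\frac\Omega\pi\le\nu\le\Big(1+\frac{4\eta_*\log2}{\pi\Gamma}\Big)\frac\Omega\pi\le\Big(1+\frac{\log4}\Gamma\Big)\frac\Omega\pi. \tag{A.3}
$$

Since $\log\sec(\eta/2)\asymp\eta^2$, we get $\nu\asymp\Omega\asymp\Gamma(L+\sqrt{Ld})$. This is the first claim.

If $d/L\to0$, monotonicity of $\mu$ gives $\nu\sim L/\mu(\pi/(2\Gamma))$, which yields (1).

If $d/L\to\infty$, then $d\eta_*=O(\sqrt{Ld})$, so $\eta_*\to0$. Using $\log\sec(\eta/2)\sim\eta^2/8$, we obtain $\pi\nu\sim\Omega\sim\Gamma\sqrt{Ld/2}$.

Q.E.D.

### Appendix A.4. Outer and Inner Linear Models.

Fix $\delta\in(0,1)$. Let $\eta$ attain the minimum defining $\nu$, and put $\tau=\eta/\Gamma$. Define

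$$
V_1=V(\tau,\lceil(1+\delta)\nu\rceil)\subset V_2=V(\tau,\lceil7\nu\rceil).
$$

Their dimensions satisfy $N_1\sim(1+\delta)^mD$ and $N_2=O(D)$. We have $1/\mu(\tau)\le\nu/L$ and $\nu=T^{o(1)}$. Theorem 2 therefore gives

$$
\operatorname{dist}(H,V_1)\le T^{-1/2},\qquad\operatorname{dist}(H,V_2)\le T^{-3}\qquad(H\in\mathcal H_K). \tag{A.4}
$$

Call a sequence of linear spaces *regular* if its dimension is $T^{o(1)}$ and its elements satisfy $\sup_{\mathbb X}|f|\le T^{o(1)}\|f\|$ uniformly. For a regular space, Hoeffding's inequality applied entrywise shows that the sample Gram matrix of an orthonormal basis is within $T^{-1/4}$ of the identity in operator norm, except with probability $O(T^{-2})$.

The spaces $V_1$ and $V_2$ are regular. Indeed, expansion in Legendre polynomials gives $\sup_{[-1,1]^m}P^2\le(n+1)^{2m}\int_{[-1,1]^m}P^2$ for polynomials of degree $n$. The change of variables $\zeta_s=\varphi_\tau(x_s)$ costs a factor $T^{o(1)}$, because Cauchy's estimate and (3) give $|\varphi_\tau'|\le e^{\mu(\tau)}/\tau=O(\nu/L)$ on $[0,1]$. Assumption 1 compares the resulting integral with $\|f\|^2$.

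We now show that $\mathcal H_K$ nearly contains a ball of dimension about $\kappa D$. Put $K_0=\lfloor K/(N_2+1)\rfloor$. Let $\mathcal M$ be the closed convex hull of $\mathcal H_{K_0}$ in $C(\mathbb X)$, and let $\mathcal M^+$ be the set of continuous functions at distance at most $T^{-3}$ from $\mathcal M$. Both sets are closed, convex and symmetric.

LEMMA 1. *Every $f\in\mathcal M^+$ is within $T^{-2}$ of a member of $\mathcal H_K$.*

*Proof.* Approximate $f$ within $2T^{-3}$ by a finite convex combination of trees in $\mathcal H_{K_0}$. By (A.4), replace each tree by an element of $V_2$ within $T^{-3}$ of it. Carathéodory's theorem rewrites this combination with at most $N_2+1$ of its terms. Restoring the corresponding trees gives a convex combination of at most $N_2+1$ trees within $4T^{-3}$ of $f$.

As $\gamma\to0$ with $\gamma c$ fixed, a gate converges uniformly on $\mathbb X$ to a constant, and every constant in $(0,1)$ arises. Joining the trees by such gates realizes the convex combination to any accuracy, with at most $(N_2+1)K_0\le K$ leaves. ∎

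Define

$$
\Lambda(v)=\max_{0\le\eta\le\pi/2}\{v\eta/\Gamma-d\log\sec(\eta/2)\},\qquad v\ge0.
$$

This function is convex and increasing, with $\Lambda(0)=0$ and $\Lambda(\Omega)=L$. The next lemma produces cosines whose amplitude matches the complex growth permitted by Theorem 1.

LEMMA 2. *There are positive numbers $\rho_T=T^{-o(1)}$ such that, for all $|\boldsymbol\omega|_1\le7\Omega$ and all real $\phi$,*

$$
\rho_T\,e^{-\Lambda(|\boldsymbol\omega|_1)}\cos(\boldsymbol\omega'\mathbf x+\phi)\in\mathcal M^+ .
$$

*Proof.* The case $\boldsymbol\omega=\mathbf 0$ is trivial. Coordinates with $\omega_s=0$ can be omitted, so assume there are none. All estimates below are uniform in $\boldsymbol\omega$ and $\phi$.

*Step 1: Kernels.* For integers $a,b\ge1$, the function $g_{a,b}=G^a(1-G)^b/\operatorname{Beta}(a,b)$ is a probability density on $\mathbb R$. Its characteristic function is $\widehat g_{a,b}(w)=\operatorname{Beta}(a+iw,b-iw)/\operatorname{Beta}(a,b)$. Euler's product for the gamma function gives

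$$
|\widehat g_{a,b}(w)|^{-2}=\prod_{l\ge a}(1+w^2/l^2)\prod_{l\ge b}(1+w^2/l^2).
$$

Hence, if $a\ge\alpha_1+1$ and $b\ge\alpha_2+1$ with $\alpha_1,\alpha_2>0$,

$$
-\log|\widehat g_{a,b}(w)|\le J(\alpha_1,w)+J(\alpha_2,w), \tag{A.5}
$$

where

$$
J(\alpha,w)=\frac12\int_\alpha^\infty\log\Big(1+\frac{w^2}{l^2}\Big)dl=w\arctan\frac w\alpha-\frac\alpha2\log\Big(1+\frac{w^2}{\alpha^2}\Big).
$$

Define also

$$
S(\alpha_1,\alpha_2)=\alpha_1\log(1+\alpha_2/\alpha_1)+\alpha_2\log(1+\alpha_1/\alpha_2).
$$

Both $J$ and $S$ are homogeneous of degree one, and $\binom{a+b}a\le e^{S(a,b)}$.

*Step 2: Exponents.* Put $w=|\boldsymbol\omega|_1/\Gamma$ and $d'=d+L/\log L$. There are two cases.

- If $w\le d'/2$, take $\alpha_1=\alpha_2=d'/2$ and $\theta=2\arctan(2w/d')$.
- If $w>d'/2$, take $\theta=\pi/2$ and choose $\alpha_1<w<\alpha_2$ with $\alpha_1\alpha_2=w^2$ and $S(\alpha_1,\alpha_2)=d'\log2$. This is possible because $S(\alpha,w^2/\alpha)$ tends to $0$ as $\alpha\to0$ and equals $2w\log2$ at $\alpha=w$.

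In both cases, substitution gives

$$
S(\alpha_1,\alpha_2)=d'\log2,\qquad J(\alpha_1,w)+J(\alpha_2,w)=w\theta-d'\log\sec(\theta/2)\le\Lambda(|\boldsymbol\omega|_1). \tag{A.6}
$$

In the second case, $d<2w=O(L+\sqrt{Ld})$ forces $w=O(L)$. The inequality $S\le\alpha_1[1+\log(1+w^2/\alpha_1^2)]$ then forces $\alpha_1\ge cL/\log^2L$ for some $c>0$. Thus in both cases $\alpha_1+\alpha_2=O(d+L\log^2L)$.

Let $\lambda_s=|\omega_s|/|\boldsymbol\omega|_1$, $a_s=\lceil\lambda_s\alpha_1\rceil+1$, and $b_s=\lceil\lambda_s\alpha_2\rceil+1$. Put

$$
n=\sum_s(a_s+b_s)=O(d+L\log^2L),\qquad Q=\prod_s\binom{a_s+b_s}{a_s}.
$$

Rounding changes $S$ by $O(\log n)$. By homogeneity, (A.5) and (A.6),

$$
Q\le2^{d'}n^{O(1)}=KT^{o(1)},\qquad\prod_s|\widehat g_{a_s,b_s}(\omega_s/\Gamma)|\ge e^{-\Lambda(|\boldsymbol\omega|_1)}. \tag{A.7}
$$

*Step 3: The tree.* Fix $\mathbf c\in\mathbb R^m$. Consider the complete tree of depth $n$ in which, for each $s$, exactly $a_s+b_s$ levels use the gate $G(\Gamma(x_s-c_s))$. There are $Q$ paths that take the $G$-branch exactly $a_s$ times for every $s$. Keep

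$$
M=\min\{Q,\lfloor(K_0-1)/n\rfloor\}
$$

of them, with leaf constant $1$. Terminate every branch that leaves the retained paths by a leaf with constant $0$. The result has at most $Mn+1\le K_0$ leaves.

We check that $K/(N_2n)\to\infty$. We have $N_2n=O(\Gamma^m(L+d)^{m+1}\log^2L)$. If $d\le L$, use $K\ge(2\Gamma L)^{m+2}$. If $d>L$, use $\Gamma^m\le K^{m/(m+2)}$ and $d=\log_2K$. Since also $N_2n=T^{o(1)}$, (A.7) gives $M/Q=T^{-o(1)}$.

The tree computes

$$
A\prod_sg_{a_s,b_s}(\Gamma(x_s-c_s)),\qquad A=\frac MQ\prod_s\frac{a_s+b_s}{a_sb_s},
$$

and $T^{-o(1)}\le A\le2^m$.

*Step 4: Averaging.* Multiply the leaf constants by $\cos(\boldsymbol\omega'\mathbf c+\phi_0)$, and average over $\mathbf c$ uniform on the box $\max_s|\Gamma c_s|\le R$, where $R=\Gamma+2n+4\log T=T^{o(1)}$. The average belongs to $\mathcal M$.

Since $g_{a_s,b_s}(u)\le n2^ne^{-|u|}$, extending the integral to all $\mathbf c\in\mathbb R^m$ changes it by at most $T^{-3}$ on $\mathbb X$. For a suitable $\phi_0$, the extended integral is

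$$
A(2R)^{-m}\prod_s|\widehat g_{a_s,b_s}(\omega_s/\Gamma)|\,\cos(\boldsymbol\omega'\mathbf x+\phi).
$$

Now use (A.7) and the fact that $\mathcal M^+$ is convex and contains zero. ∎

LEMMA 3. *There are regular spaces $W$ with $(1-\delta)^{2m}(\kappa-o(1))D\le\dim W=O(D)$ such that every $f\in W$ with $\|f\|\le T^{-1/2+\delta/4}$ belongs to $\mathcal M^+$.*

*Proof.* First let $W$ consist of the real trigonometric polynomials with frequencies $\boldsymbol\omega\in2\pi\mathbb Z^m$, $|\boldsymbol\omega|_1\le(1-\delta)\Omega$. Its dimension is asymptotic to $(1-\delta)^m(\Omega/\pi)^m/m!$. By orthogonality and Assumption 1, the amplitudes of $f\in W$ sum to at most $T^{o(1)}\|f\|$. In particular, $W$ is regular.

Convexity gives $\Lambda((1-\delta)\Omega)\le(1-\delta)L$. By Lemma 2, $\mathcal M^+$ contains every $f\in W$ whose amplitudes sum to at most $\rho_TT^{-1/2+\delta/2}$. This includes the required ball. By (A.3) and the proof of Proposition 1, the dimension bound holds, except possibly when $\Gamma$ is constant and $d/L\to0$.

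In that case put $\tau_0=\pi/(2\Gamma)$, and fix $\tau_2>\tau_1>\tau_0$ with $(1-\delta)\mu(\tau_2)\le\mu(\tau_0)$. Take instead

$$
W=e^{-\mathbf x'\mathbf x}\,V\big(\tau_2,\lfloor(1-\delta)L/\mu(\tau_2)\rfloor\big).
$$

The dimension bound follows from $\nu\sim L/\mu(\tau_0)$. The argument used for $V_1$ shows that $W$ is regular. Each Chebyshev coefficient of a polynomial is at most $2^m$ times its supremum on $[-1,1]^m$. Thus the absolute coefficients of the polynomial representing $f\in W$ sum to at most $T^{o(1)}\|f\|$.

The Chebyshev polynomial of degree $k$ is bounded by $e^{k\mu(\tau_2)}$ in the ellipse. Hence, for $f$ in the stated ball and $\max_s|\operatorname{Im}z_s|<\tau_2$,

$$
|f(\mathbf z)|\le T^{-\delta/4+o(1)}e^{-|\operatorname{Re}\mathbf z|^2}.
$$

Shifting contours in each variable bounds the Fourier transform:

$$
|\widehat f(\boldsymbol\omega)|\le T^{-\delta/4+o(1)}e^{-\tau_1|\boldsymbol\omega|_1}.
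$$

Since $\Lambda(v)\le\tau_0v$, we have $\rho_T^{-1}\int|\widehat f(\boldsymbol\omega)|e^{\Lambda(|\boldsymbol\omega|_1)}d\boldsymbol\omega\to0$. By Lemma 2, the part of the Fourier inversion integral over $|\boldsymbol\omega|_1\le7\Omega$ lies in $\frac12\mathcal M^+$, and so within $T^{-3}/2$ of $\mathcal M$. Since $\tau_0\Omega\ge L$, the remaining part is $O(e^{-7L})=o(T^{-3})$. Thus $f\in\mathcal M^+$. ∎

### Appendix A.5. Proof of Theorem 3.

Let $P_1$, $P_2$ and $P_W$ be the orthogonal projections in $\mathbb R^T$ onto the sample values of $V_1$, $V_2$ and $W$. Write $|\cdot|$ for the Euclidean norm.

Let $\mathbf h$ be the vector of sample values of the difference of any two members of $\mathcal H_K$. By (A.4), $|(I-P_1)\mathbf h|\le2$ and $|(I-P_2)\mathbf h|\le2T^{-5/2}$. The decomposition $I=P_1+P_2(I-P_1)+(I-P_2)$ gives, simultaneously for all such $\mathbf h$,

$$
\boldsymbol\varepsilon'\mathbf h\le|P_1\boldsymbol\varepsilon|\,|\mathbf h|+\xi,\qquad\xi=2|P_2\boldsymbol\varepsilon|+2T^{-5/2}|\boldsymbol\varepsilon|,\qquad E\xi=O(\sqrt D). \tag{A.8}
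$$

Under the null hypothesis, it follows that

$$
|\boldsymbol\varepsilon|^2-SSR_K\le\sup_{\mathbf h}(2\boldsymbol\varepsilon'\mathbf h-|\mathbf h|^2)\le|P_1\boldsymbol\varepsilon|^2+2\xi\le(1+o_p(1))\sigma^2N_1 .
$$

For the converse, let $f$ be the least squares fit of $\boldsymbol\varepsilon$ in $W$. By regularity, $P_W$ has rank $\dim W$ with probability tending to one, and $\|f\|^2=O_p(D/T)$. Lemma 3 gives $f/(1-|\beta_0|)\in\mathcal M^+$ with probability tending to one. The constants $\pm1$ belong to $\mathcal M^+$, so $\beta_0+f\in\mathcal M^+$ by convexity. Lemma 1 yields

$$
|\boldsymbol\varepsilon|^2-SSR_K\ge|P_W\boldsymbol\varepsilon|^2-o_p(1)=(1+o_p(1))\sigma^2\dim W .
$$

Finally, $SSR_0=|\boldsymbol\varepsilon|^2-O_p(1)$, $D\to\infty$ and $D=o(T)$. Hence $LR=(1+o_p(1))(|\boldsymbol\varepsilon|^2-SSR_K)/\sigma^2$. Let $\delta\downarrow0$.

Q.E.D.

### Appendix A.6. Proof of Theorem 4.

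*Upper bounds.* Let $v\in V_1$ be within $T^{-1/2}$ of the true $H$, and let $\widehat v$ be the least squares fit in $V_1$. Conditionally on the regressors, the expected sum of squares of $\widehat v-v$ over the sample is at most $\sigma^2N_1+1$.

Truncate $\widehat v$ to $[-1,1]$. On the event that the Gram matrix is within $T^{-1/4}$ of the identity, the conditional risk is at most $(1+o(1))\sigma^2N_1/T$. The complementary event contributes $O(T^{-2})$.

For an NLSE, the vector $\mathbf h$ of sample values of $\widehat H-H$ satisfies $|\mathbf h|^2\le2\boldsymbol\varepsilon'\mathbf h+1$. By (A.8),

$$
|\mathbf h|^2\le4|P_1\boldsymbol\varepsilon|^2+4\xi+2 .
$$

On the same event, (A.4) gives $\sqrt T\|\widehat H-H\|\le(1+o(1))(|\mathbf h|+2)+2$. Hence the risk is at most $(4+o(1))\sigma^2N_1/T$. Both upper bounds follow as $\delta\downarrow0$.

*Lower bound.* It suffices to consider estimators with values in $[-1,1]$. Let $f_{\boldsymbol\theta}\in W$ have coordinates $\boldsymbol\theta$ in an orthonormal basis, and take the prior $\boldsymbol\theta\sim N(\mathbf 0,T^{-1+\delta/4}I)$. If $\widehat\Sigma$ is the sample Gram matrix, the Bayes risk for estimating $f_{\boldsymbol\theta}$ is

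$$
E\operatorname{tr}\big(T^{1-\delta/4}I+T\widehat\Sigma/\sigma^2\big)^{-1}\ge\frac{\dim W}{T^{1-\delta/4}+T/\sigma^2},
$$

by Jensen's inequality and $E\widehat\Sigma=I$.

Since $\dim W=T^{o(1)}$, the region $|\boldsymbol\theta|>T^{-1/2+\delta/4}$ contributes $o(1/T)$ to the average risk of any such estimator. For every other $\boldsymbol\theta$, Lemmas 1 and 3 provide $H_{\boldsymbol\theta}\in\mathcal H_K$ within $T^{-2}$ of $f_{\boldsymbol\theta}$. The two laws of the sample are at total variation distance $O(T^{-3/2})$, so the two risks differ by $O(T^{-3/2})$.

Therefore $R_T\ge(1-o(1))\sigma^2\dim W/T$. Let $\delta\downarrow0$.

Q.E.D.

### Appendix A.7. Proof of Theorem 5.

Put $\ell=2/(\Gamma\sqrt d)$, and let $\Phi$ be the standard normal distribution function.

LEMMA 4. *Fix $u>0$. As $K\to\infty$, uniformly over $H\in\mathcal H_K$ and $|\mathbf x-\tilde{\mathbf x}|_\infty\le2u\ell$,*

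$$
|H(\mathbf x)-H(\tilde{\mathbf x})|\le2-4\Phi(-u)+o(1).
$$

*Proof.* Consider any sequence of such trees and points. Put $p_j=G_j(\mathbf x)$, $q_j=1-p_j$, and $\Delta_j=\gamma_j(\tilde x_{s_j}-x_{s_j})$. Then $|\Delta_j|\le\Delta=4u/\sqrt d$. Along the random path generated at $\mathbf x$, let $U=\sum_j\Delta_j^2p_jq_j$.

Apply Theorem 1 at $\mathbf z=\mathbf x+i\eta(\tilde{\mathbf x}-\mathbf x)/\Delta$, and write $\varsigma=\sin^2(\eta/2)$. By (A.2), passing from $\mathbf x$ to $\mathbf z$ multiplies the modulus of each branch weight at node $j$ by

$$
\Big[1-4p_jq_j\sin^2\frac{\eta\Delta_j}{2\Delta}\Big]^{-1/2}\ge\exp\big(2\varsigma p_jq_j\Delta_j^2/\Delta^2\big),
$$

where we used the concavity of the sine. Thus (2) gives

$$
E\exp\big(\varsigma dU/(8u^2)\big)\le(1-\varsigma)^{-d/2}.
$$

Fix $v>4u^2$. Markov's inequality, with $\varsigma$ small and fixed, shows that $P(U>v)\to0$.

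After the leaf is reached, append coin tosses having success probability $1/2$ under $\mathbf x$ and $G(\Delta)$ under $\tilde{\mathbf x}$. Continue until the extended sum $U^+=\sum_j\Delta_j^2p_jq_j$ is at least $v$. Then $U^+\to v$ in probability under $\mathbf x$.

If $I_j$ are the outcomes of the tosses, the log-likelihood ratio of the extended path is

$$
Z=\sum_j\big[\Delta_jI_j-\log(q_j+p_je^{\Delta_j})\big]=\sum_j\Delta_j(I_j-p_j)-\tfrac12(1+O(\Delta))U^+ .
$$

The last sum is a martingale whose increments are bounded by $\Delta\to0$ and whose conditional variances add up to $U^+$. By the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1), $Z$ converges in law to $N(-v/2,v)$.

Appending tosses cannot increase the overlap of the two distributions. Hence

$$
\sum_k\min\{B_k(\mathbf x),B_k(\tilde{\mathbf x})\}\ge E\min(1,e^Z)\to2\Phi(-\sqrt v/2).
$$

Use $|H(\mathbf x)-H(\tilde{\mathbf x})|\le\sum_k|B_k(\mathbf x)-B_k(\tilde{\mathbf x})|$ and let $v\downarrow4u^2$. ∎

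Extend the interior cuts of $f$ to full hyperplanes, which divide $\mathbb X$ into a grid of boxes. For an interior face $F$ of the grid, let $|F|$ be its $(m-1)$-dimensional volume and $j_F\in[0,2]$ the absolute jump of $f$ across it.

*Lower bound.* Take two points at distance $u\ell$ on opposite sides of an interior point of $F$. By Lemma 4, the squared errors of any $H\in\mathcal H_K$ at these points add up to at least $\frac12(j_F-2+4\Phi(-u))_+^2-o(1)$.

Restrict $u$ to a bounded interval and remove a small neighborhood of the boundary of each face. The resulting slabs are disjoint for large $K$. Applying Fatou's lemma and then removing the restrictions gives

$$
\liminf\frac{A_K(f)}\ell\ge\frac12\sum_F|F|\int_0^\infty(j_F-2+4\Phi(-u))_+^2\,du>0. \tag{A.9}
$$

*Upper bound.* We describe a coin-tossing procedure with at most $\lfloor d\rfloor$ tosses, which is a member $H$ of $\mathcal H_K$. First toss $G(\Gamma(x_s-\frac12))$ exactly $\lceil d^{3/4}\rceil$ times for each $s$. Invert the observed frequencies and clip to obtain $\widehat{\mathbf x}\in\mathbb X$. With $\rho=d^{-1/3}$, Hoeffding's inequality gives $|\widehat{\mathbf x}-\mathbf x|_\infty<\rho$, except with probability $O(\exp(-cd^{1/12}))$. Then proceed as follows.

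1. If no cut is within $\rho$ of $\widehat{\mathbf x}$, output $f(\widehat{\mathbf x})$.
2. If exactly one cut $\{x_s=c\}$ is within $\rho$, spend the remaining $(1-o(1))d$ tosses on $G(\Gamma(x_s-c))$. Choose the side of this cut by majority and the sides of the other cuts from $\widehat{\mathbf x}$. Output the value of $f$ on that box.
3. Otherwise output $0$.

The points within $2\rho$ of two or more cuts have volume $O(\rho^2)=o(\ell)$. At points within $2\rho$ of no cut, the error $|f-H|$ is $O(\exp(-cd^{1/12}))$.

Any remaining point lies at some distance $u\ell\le2\rho$ from a single face $F$. Up to the same negligible term, its error is at most $j_F$ times the probability of a wrong majority. This probability tends to $\Phi(-u)$ by the central limit theorem, and it is at most $e^{-cu^2}$ by Hoeffding's inequality. Dominated convergence gives

$$
\limsup\frac{A_K(f)}\ell\le2\sum_F|F|\,j_F^2\int_0^\infty\Phi(-u)^2du. \tag{A.10}
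$$

Together, (A.9) and (A.10) prove the stated order. If $f$ takes only the values $\pm1$, then $j_F\in\{0,2\}$, and both right-hand sides equal

$$
8\operatorname{Per}(f)\int_0^\infty\Phi(-u)^2du=\frac{4(\sqrt2-1)}{\sqrt\pi}\operatorname{Per}(f).
$$

Multiplying by $\ell=2/(\Gamma\sqrt{\log_2K})$ completes the proof.

Q.E.D.
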